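\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Sample Complexity Bound for\\ Best-Arm Identification with Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who holds past observations of a bandit should need fewer new samples to find its best arm. Agrawal, Juneja, Shanmugam and Suggala (2023) designed a batched Track-and-Stop algorithm for this task and bounded its expected stopping time by the value of an allocation problem, up to lower-order terms. We give a short, self-contained proof of their bound, for the same algorithm and the same distributions. The proof fixes one alternative that the stopping rule has failed to reject and tests the algorithm's past allocations against it. It needs no optimality conditions, and no uniqueness, continuity or convergence of the optimal proportions. It also removes both of the original restrictions on the amount of offline data.
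\end{abstract}

\section{Introduction}

In fixed-confidence best-arm identification (BAI), a learner samples $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. Agrawal, Juneja, Shanmugam and Suggala~\cite{AJSS} studied the offline-online (o-o) version, in which the learner starts with $\tau_1$ samples collected by an unknown policy. Their main theorem \cite[Theorem 3.3, restated as Theorem E.1]{AJSS} bounds the expected number of further samples drawn by a batched Track-and-Stop (TaS) algorithm.

The obstacle in the o-o problem is that optimal online proportions can vanish. If the offline data almost separates two arms, the algorithm may hardly sample either of them. The statistic that compares them then grows slowly, and a small error in it can mean a long delay.

The proof in~\cite{AJSS} has four stages. It shows by Lagrangian duality that the optimal allocation is unique (Theorem 2.2 there). It proves continuity of that allocation through a normalized problem and Berge's theorem (Appendix D). It deduces convergence of the empirical proportions (Lemma F.1). Finally, it estimates the delay separately for large and for small proportions (Lemmas E.2--E.4). The last stage requires a lower bound on the fraction of offline data, and it excludes an interval of values of $\tau_1$ for each suboptimal arm.

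\medskip\noindent{\bf Contributions:}
We replace these four stages by one comparison. Suppose the algorithm is still running at time $t$. Fix an alternative that it has not rejected, and let $D$ be the information that the \emph{online} samples carry against it. The offline evidence against this alternative must fall short of the threshold by about $D$ or more. Each allocation that the algorithm computed was feasible, so it would have made up this shortfall within about $T^*_\delta$ samples, where $T^*_\delta$ is the value of the allocation problem. Hence almost every round contributed about $D/T^*_\delta$ or more. The contributions add up to about $D$, so $t$ is at most about $T^*_\delta$.

We show that each error in this comparison is a small multiple of $D$. Thus $D$ cancels, and small proportions need no separate treatment. The resulting bound (Theorem~\ref{thm:main}) holds for every amount of offline data and implies the theorem of~\cite{AJSS}. Its proof uses only Taylor's formula, Chernoff's bound and counting.

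\medskip\noindent{\bf Related work:}

\noindent\textit{Purely-online learning.}
TaS and its analysis through continuity of the optimal proportions are due to Garivier and Kaufmann~\cite{GK}. Degenne, Koolen and M\'enard~\cite{DKM} obtained finite-confidence bounds for related algorithms by another route. On a concentration event, they start from a failed stopping test, replace sample counts by sums of weights, and control estimation errors by harmonic sums. We use these devices. Our tracking estimate is also known~\cite{DKM,WTP}, and we reprove it.

The closest method is that of Poiani, Bernasconi and Celli~\cite{PBC}, who analyze TaS itself along these lines, comparing optimal values instead of optimal proportions. Their bound on the stopping statistic has an additive error of order $t^{3/4}$, up to logarithms. This suffices without offline data, where the statistic grows linearly in $t$. In the o-o problem it may gain only order $\sqrt t$. The new steps here are to cancel the offline noise between the allocation problem and the stopping test, and to measure all remaining errors relative to $D$.

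\smallskip\noindent\textit{Offline+online learning.}
The model, the lower bound and the algorithm below are those of~\cite{AJSS}. Yang, Tan and Cheung~\cite{YTC} allow biased offline data and analyze an LUCB-type algorithm up to constant factors. Wang et al.~\cite{WZLLL} study episodic policy identification near the critical offline sample size. We know of no earlier proof of the main theorem of~\cite{AJSS} other than the original.

\section{Problem setting and lower bound}\label{sec:setting}

\noindent{\bf Distributional assumption:}
Rewards come from a canonical single-parameter exponential family (SPEF), whose means range over an open interval $\mathcal S$. We write $\KL(p,q)$ for the divergence between the members with means $p$ and $q$. Appendix~\ref{app:spef} lists the facts we need.

\medskip\noindent{\bf Bandit setup and objective:}
There are $K\ge2$ arms with means $\mu\in\mathcal S^K$, and $\mu_1>\mu_a$ for all $a\neq1$. An arbitrary, possibly adaptive, offline policy draws $\tau_1$ samples, $N^o_b$ of them from arm $b$. The number $\tau_1$ may depend on $\delta\in(0,1)$. The learner then draws $\tau_\delta$ online samples and names an arm. It is $\delta$-correct if, on every instance, it errs with probability at most $\delta$. Probabilities and expectations cover both phases.

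Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\mu$, $K$ and the family, and \emph{never on $\delta$, $\tau_1$ or the offline policy}.

\subsection{Lower bound}

Let $\nu\in\mathcal S^K$ have arm $1$ as its unique best arm. For $n,o\in\R_+^K$ and $\ell\in\R$, define
\begin{align*}
F_a(n,\nu)&=\inf_x\,\{n_1\KL(\nu_1,x)+n_a\KL(\nu_a,x)\},\\
\cT(\nu,o,\ell)&=\min\Big\{\sum\nolimits_b N_b:\ N\in\R_+^K,\ \ F_a(o+N,\nu)\ge\ell\ \text{ for all }a\ne1\Big\}.
\end{align*}
Thus $\cT$ is the least number of samples that must be added to the counts $o$ to reach evidence $\ell$ against every alternative. Every $\delta$-correct policy satisfies
\[
\E[\tau_\delta]\ge T_{\rm lb}:=\cT\Big(\mu,\E[N^o],\log\frac1{2.4\delta}\Big)
\]
by \cite[Theorem 2.1]{AJSS}. We quote this only to interpret the upper bound, which is stated in terms of
\[
L=\max\Big\{0,\ \log\frac1\delta+\log\log\frac1\delta\Big\},\qquad T^*_\delta=\cT(\mu,N^o,L).
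\]
Here $T^*_\delta$ is the value of problem $\mathbf{P2}(\mu)$ of~\cite{AJSS}. Taking the maximum with $0$ does not change that problem, since $F_a\ge0$. Note that $T^*_\delta$ is random when $N^o$ is.

\subsection{Properties of the lower bound}

Fix $0<\eps_0\le\frac14\min_{a\ne1}(\mu_1-\mu_a)$ such that $I=[\min_b\mu_b-\eps_0,\ \mu_1+\eps_0]$ lies in $\mathcal S$. All we need to know about the allocation problem is that its value is stable. The proof is in Appendix~\ref{app:value}.

\begin{lemma}\label{lem:value}
Let $\|\nu-\mu\|_\infty\le\eps\le\eps_0$, $o,o'\in\R_+^K$, $\ell\ge0$ and $\ell'\in\R$. Then
\begin{enumerate}
\item[(i)] $\cT(\nu,o,\ell)\le\cT(\nu,o',\ell')+\|o-o'\|_1+C(\ell-\ell')_+$. In particular, $T^*_\delta\le CL$.
\item[(ii)] $\cT(\nu,o,\ell)\le\cT(\mu,o,\ell)+C\eps\ell$.
\end{enumerate}
\end{lemma}

\section{The algorithm}

We recall Batch TaS as specified by the pseudocode of \cite[Algorithm 1]{AJSS}. Let $N_b(t)$ count the pulls of arm $b$ in the first $t$ online rounds. Let $\hat\mu_b(t)$ be the average of all $N^o_b+N_b(t)$ samples of that arm, and let $i^*(t)$ be an arm with the largest average.

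\medskip\noindent{\bf Stopping rule:}
At each time $t\ge K$, with $i=i^*(t)$, the algorithm stops and outputs $i$ if
\[
\min_{a\ne i}\ \inf_x\sum_{b\in\{i,a\}}(N^o_b+N_b(t))\KL(\hat\mu_b(t),x)
\]
exceeds $\beta(\tau_1+t,\delta)$. Equality may be resolved either way. The threshold is
\[
\beta(n,\delta)=\log\frac{K-1}\delta+6\log\Big(\log\frac n2+1\Big)+8\log\Big(1+\log\frac{K-1}\delta\Big).
\]
Since $\log\frac1\delta\le L+1$, it satisfies
\begin{equation}\label{eq:beta}
\beta(\tau_1+t,\delta)\le L+C\log(2+\tau_1+L+t).
\end{equation}

\noindent{\bf Sampling rule:}
Each round $s$ has a probability vector $v(s)$ on the arms. For $q=0,1,2,\dots$, the rounds $q^2K+1,\dots,q^2K+K$ form an \emph{exploration block}, in which $v(s)$ is uniform. All other rounds are \emph{planned}.

For each block $q\ge1$, at a time $\sigma\in[q^2K,q^2K+K]$, the algorithm computes a minimizer $N$ of the problem $\cT(\hat\mu(\sigma),N^o,L)$, with $i^*(\sigma)$ in the role of arm $1$. (The pseudocode takes $\sigma=q^2K+K-1$.) In each planned round $s$ before the next block it uses $v(s)=N/\sum_bN_b$, and we write $\sigma(s)=\sigma$. If $N=0$, or if no minimizer is defined, we allow any probability vector.

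\medskip\noindent{\bf Tracking:}
Let $W_b(t)=\sum_{s\le t}v_b(s)$, so that $W(t)/t$ is the running average $w(t)$ of~\cite{AJSS}. The first $K$ rounds pull each arm once. Each later round $s$ pulls an arm maximizing $W_b(s)/N_b(s-1)$. The following deterministic facts are proved in Appendix~\ref{app:track}.

\begin{lemma}\label{lem:track}
For every arm $b$, time $t\ge K$ and planned round $s$,
\[
W_b(t)\le N_b(t)+K,\qquad N_b(t)\ge c\sqrt t,\qquad \sigma(s)\ge s/4,\qquad W_b(s)\le CN_b(\sigma(s)).
\]
At most $C\sqrt t$ of the first $t$ rounds lie in exploration blocks.
\end{lemma}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, every $\tau_1\ge0$ and every offline policy, Batch TaS satisfies
\[
\E\big[(\tau_\delta-T^*_\delta)_+\big]\le C(1+L)^{4/5}\log^6(2+\tau_1+L).
\]
\end{theorem}

The bound of~\cite{AJSS} is written in normalized variables. For $\tau_1\ge1$, let $\hat p=N^o/\tau_1$. Let $z^*$ be the largest $z\in[0,1]$ for which some probability vector $w$ satisfies
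\begin{equation}\label{eq:z}
\min_{a\ne1}F_a\big(z\hat p+(1-z)w,\ \mu\big)\ge zL/\tau_1 .
\end{equation}

\begin{corollary}\label{cor:main}
For every $\kappa>0$ there is a constant $C_\kappa$, depending only on $\kappa$, $\mu$, $K$ and the family, such that for all $\delta\in(0,1)$, all $\tau_1\ge1$ and all offline policies,
\[
\E[\tau_\delta]+\tau_1\le(1+\kappa)\,\E\Big[\frac{\tau_1}{z^*}\Big]+C_\kappa .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\medskip\noindent{\bf Recovering the original theorem.}
Theorems 3.3 and E.1 of~\cite{AJSS} fix positive constants $\eta,\epsilon',\tilde\epsilon,\epsilon_1$. They assume that $z^*>\eta$ and that $\tau_1/L$ avoids a certain interval for each $a\ne1$. In the notation of that paper, they conclude that
\begin{equation}\label{eq:orig}
\E[\tau_\delta]+\tau_1\le\E\left[\frac{\tau_1}{z^*}\left(1+\frac{2\alpha(\epsilon')+\tilde\epsilon}{\epsilon_1C(\mu,\hat p,\eta)}\right)\right]+T(\epsilon')+T(\tilde\epsilon)+1+o\Big(\log\frac1\delta\Big),
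\end{equation}
where the expectation on the right can be dropped when $\hat p$ is deterministic. The terms $\alpha(\epsilon')$, $T(\epsilon')$ and $T(\tilde\epsilon)$ are nonnegative. The positive quantity $C(\mu,\hat p,\eta)$ is defined there as a divergence between two points of $I$, so it is at most $M=\max_{I\times I}\KL$. Apply Corollary~\ref{cor:main} with $\kappa=\tilde\epsilon/(\epsilon_1M)$. This gives \eqref{eq:orig}, with the constant $C_\kappa$ as the $o(\log\frac1\delta)$ term, and without either assumption.

\section{Discussion}

Theorem~\ref{thm:main} also compares the online sample count directly with the lower bound. Since $L-\log\frac1{2.4\delta}\le C\log(2+L)$, the theorem and Lemma~\ref{lem:value}(i) give
\[
\E[\tau_\delta]\le T_{\rm lb}+\E\big\|N^o-\E[N^o]\big\|_1+C(1+L)^{4/5}\log^6(2+\tau_1+L).
\]
For example, suppose the offline counts are deterministic and $\tau_1$ is at most polynomial in $\log\frac1\delta$. Then $\E[\tau_\delta]\le T_{\rm lb}+o(\log\frac1\delta)$. This covers the purely online case. It also covers the case, excluded in~\cite{AJSS}, where the offline data is only just sufficient for some arm.

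We do not claim that the exponents $4/5$ and $6$ are sharp. The $\delta$-correctness of the stopping rule is a separate statement \cite[Theorem 3.1]{AJSS}, which we neither use nor reprove. Our bound holds for any threshold satisfying~\eqref{eq:beta}.

\appendix

\section{Properties of SPEF}\label{app:spef}

Let $\phi$ be the convex conjugate of the log-partition function. It is standard that $\phi$ is smooth on $\mathcal S$, that $\phi''>0$, and that $\KL(p,x)=\phi(p)-\phi(x)-\phi'(x)(p-x)$. Direct substitution and Taylor's formula give, respectively,
\begin{align}
\KL(p,x)&=\KL(m,x)+(p-m)\big(\phi'(m)-\phi'(x)\big)+\KL(p,m),\label{eq:three}\\
\KL(p,x)&=(p-x)^2\int_0^1(1-y)\,\phi''\big(x+y(p-x)\big)\,dy.\label{eq:taylor}
\end{align}
As $I$ is compact, for $p,x\in I$ we have
\begin{equation}\label{eq:quad}
c(p-x)^2\le\KL(p,x)\le C(p-x)^2,\qquad |\phi'(p)-\phi'(x)|\le C\sqrt{\KL(p,x)}.
\end{equation}
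Let $\|\nu-\mu\|_\infty\le\eps_0$ and $a\ne1$. Then $\nu_1-\nu_a\ge2\eps_0$, so
\begin{equation}\label{eq:sep}
\KL(\nu_1,x)+\KL(\nu_a,x)\ge c\qquad\text{for all }x\in I.
\end{equation}
Finally, $\KL(p,x)$ increases as $x$ moves away from $p$. Hence the infimum in $F_a(n,\nu)$ is attained in $[\nu_a,\nu_1]\subset I$.

\section{Proofs for Section~\ref{sec:setting}}\label{app:value}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
(i) By \eqref{eq:sep}, adding $m$ to every coordinate of $n$ raises each $F_a(n,\nu)$ by at least $cm$. So an allocation feasible for $(o',\ell')$ becomes feasible for $(o,\ell)$ once we add $|o_b-o'_b|+(\ell-\ell')_+/c$ to each coordinate $b$. Taking $o'=o$ and $\ell'=0$ gives $T^*_\delta\le CL$.

(ii) Fix $a\ne1$, and let $\psi$ be the increasing affine bijection from $[\mu_a,\mu_1]$ to $[\nu_a,\nu_1]$. Its slope is at least $1-2\eps/(\mu_1-\mu_a)\ge e^{-C\eps}$, and it moves each point by at most $\eps$. Since $\log\phi''$ is Lipschitz on $I$, formula \eqref{eq:taylor} yields
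\[
\KL(\nu_b,\psi(x))\ge e^{-C\eps}\KL(\mu_b,x)\qquad\text{for }b\in\{1,a\},\ x\in[\mu_a,\mu_1].
\]
Thus $F_a(n,\nu)\ge e^{-C\eps}F_a(n,\mu)$ for all $n$, and so $\cT(\nu,o,e^{-C\eps}\ell)\le\cT(\mu,o,\ell)$. Now apply (i).
\end{proof}

\section{Expected sample complexity of the algorithm}\label{app:main}

Realize the rewards by $2K$ independent i.i.d.\ sequences, one offline and one online for each arm. Each pull reads the next entry of the appropriate sequence. Let $S_n$ be the centered sum of the first $n$ entries of any one sequence. In an SPEF there is $u_0>0$ with $\log\E[e^{uS_1}]\le Cu^2$ for $|u|\le u_0$. Chernoff's bound with $u=\pm u_0/\sqrt n$ gives $\mathbb P(|S_n|>y\sqrt n)\le Ce^{-u_0y}$ for all $y>0$.

Put $n_0=2+\tau_1+L$. For $t\ge K$, put $\lambda=\lambda_t=\log(n_0+t)\ge1$ and define
\[
\cE_t=\big\{\,|S_n|\le(3/u_0)\lambda\sqrt n\ \text{ for all $2K$ sequences and all }n\le\tau_1+t\,\big\}.
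\]
A union bound gives $\mathbb P(\cE_t^c)\le C(\tau_1+t)e^{-3\lambda}\le Ct^{-2}$. The rest of the argument is a bound along each sample path.

\begin{lemma}\label{lem:path}
There are constants $\eps_*\in(0,1)$ and $C$, depending only on $\mu$, $K$ and the family, such that for all $\eps\in(0,\eps_*]$ and $t\ge K$,
\[
t\le T^*_\delta+C\eps L+C\lambda^6\eps^{-4}\qquad\text{on }\cE_t\cap\{\tau_\delta>t\}.
\]
\end{lemma}

\begin{proof}
Let $h=\lambda^6\eps^{-4}$. We may assume $t\ge4h$, since otherwise there is nothing to prove. No constant below depends on $\eps$ or $\eps_*$. We take $\eps_*$ small enough that $h\ge K$ and that each of the finitely many factors $C\eps$ below is at most $\min\{\eps_0,1/2\}$.

\medskip\noindent{\bf Step 1: the empirical means.}
Write $e_b(r)=\hat\mu_b(r)-\mu_b$. Let $\xi_b$ be the centered sum of the offline samples of arm $b$, and $\zeta_b(r)$ that of its online samples up to time $r$. Then $(N^o_b+N_b(r))e_b(r)=\xi_b+\zeta_b(r)$. For $K\le r\le t$, the event $\cE_t$ gives $|\xi_b|\le C\lambda\sqrt{N^o_b}$ and $|\zeta_b(r)|\le C\lambda\sqrt{N_b(r)}$. Therefore
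\begin{gather}
(N^o_b+N_b(r))\,e_b(r)^2\le C\lambda^2,\label{eq:err}\\
|N^o_be_b(r)-\xi_b|=|\zeta_b(r)-N_b(r)e_b(r)|\le C\lambda\sqrt{N_b(t)}.\label{eq:drift}
\end{gather}
For $h\le r\le t$ we have $N_b(r)\ge c\sqrt h=c\lambda^3\eps^{-2}$, so \eqref{eq:err} gives
\begin{equation}\label{eq:close}
\|\hat\mu(r)-\mu\|_\infty\le C\eps\le\eps_0 .
\end{equation}
In particular, $i^*(r)=1$ at these times.

\medskip\noindent{\bf Step 2: an alternative that has not been rejected.}
The algorithm does not stop at time $t$. By \eqref{eq:beta}, there are therefore $a\ne1$ and $x\in I$ such that
\begin{equation}\label{eq:fail}
\sum_b(N^o_b+N_b(t))\,k_b(t)\le L+C\lambda,\qquad\text{where }k_b(r):=\KL(\hat\mu_b(r),x).
\end{equation}
Here and in the rest of the proof, $a$ and $x$ are fixed and $b$ ranges over $\{1,a\}$. Put
\[
d_b=\KL(\mu_b,x),\qquad D=\sum_bN_b(t)\,d_b .
\]
Lemma~\ref{lem:track} and \eqref{eq:sep} give $D\ge c\sqrt t\ge c\sqrt h$, that is,
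\begin{equation}\label{eq:D}
1\le\lambda^3\le C\eps^2D .
\end{equation}
Let $u_b=\phi'(\mu_b)-\phi'(x)$. For $h\le r\le t$, \eqref{eq:three} and \eqref{eq:quad} give
\begin{equation}\label{eq:exp}
|k_b(r)-d_b-u_be_b(r)|\le Ce_b(r)^2,\qquad |u_b|\le C\sqrt{d_b}.
\end{equation}
By the AM--GM inequality, it follows that
\begin{equation}\label{eq:amgm}
|k_b(r)-d_b|\le\eps d_b+Ce_b(r)^2/\eps .
\end{equation}

\medskip\noindent{\bf Step 3: the offline evidence falls short throughout $[h,t]$.}
Let $h\le r\le t$. Multiply \eqref{eq:exp} by $N^o_b$ and compare times $r$ and $t$. The term $N^o_bd_b$ cancels, and so does the offline noise $\xi_b$ in \eqref{eq:drift}. Using \eqref{eq:err} for the quadratic terms, and then \eqref{eq:D}, we get
\[
\sum_bN^o_b\,|k_b(r)-k_b(t)|\le C\lambda\sum_b\sqrt{N_b(t)d_b}+C\lambda^2\le C\lambda\sqrt D+C\lambda^2\le C\eps D.
\]
Also, \eqref{eq:amgm}, \eqref{eq:err} and \eqref{eq:D} give
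\[
\sum_bN_b(t)k_b(t)\ge(1-\eps)D-C\lambda^2/\eps\ge(1-C\eps)D.
\]
Insert these two bounds in \eqref{eq:fail}. As $\lambda\le C\eps D$, we obtain
\begin{equation}\label{eq:short}
L-\sum_bN^o_bk_b(r)\ge(1-C\eps)D\qquad\text{for }h\le r\le t.
\end{equation}

\medskip\noindent{\bf Step 4: each plan covers the shortfall.}
Let $J$ be the set of planned rounds in $[4h,t]$. For $s\in J$ we have $h\le\sigma(s)\le t$. The allocation computed at time $\sigma(s)$ equals $T_sv(s)$, where
\[
T_s=\cT(\hat\mu(\sigma(s)),N^o,L)\le\bar T:=T^*_\delta+C\eps L
\]
by \eqref{eq:close} and Lemma~\ref{lem:value}(ii). This includes the case $T_s=0$. The allocation is feasible, so its constraint for arm $a$ holds at our point $x$:
\[
\sum_b\big(N^o_b+T_sv_b(s)\big)k_b(\sigma(s))\ge L.
\]
Together with \eqref{eq:short} at $r=\sigma(s)$, this gives
\begin{equation}\label{eq:each}
\bar T\sum_bv_b(s)k_b(\sigma(s))\ge(1-C\eps)D\qquad\text{for every }s\in J.
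\end{equation}

\medskip\noindent{\bf Step 5: summing over rounds.}
For $s>K$ we have $v_b(s)/W_b(s)\le\log W_b(s)-\log W_b(s-1)$, and $W_b(K)=1$. So \eqref{eq:err} and Lemma~\ref{lem:track} give
\[
\sum_{s\in J}v_b(s)\,e_b(\sigma(s))^2\le C\lambda^2\sum_{s\in J}\frac{v_b(s)}{W_b(s)}\le C\lambda^2\log t\le C\lambda^3 .
\]
Using \eqref{eq:amgm}, then $W_b(t)\le N_b(t)+K$ and \eqref{eq:D}, we find
\[
\sum_{s\in J}\sum_bv_b(s)k_b(\sigma(s))\le(1+\eps)\sum_bW_b(t)d_b+C\lambda^3/\eps\le(1+C\eps)D.
\]
Now sum \eqref{eq:each} over $J$ and cancel $D>0$:
\[
(1-C\eps)\,|J|\le(1+C\eps)\,\bar T.
\]
By Lemma~\ref{lem:track} and $t\ge\eps^{-4}$, we have $|J|\ge t-4h-C\sqrt t\ge(1-C\eps)t-4h$. Hence $t\le(1+C\eps)\bar T+Ch$. Since $T^*_\delta\le CL$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps=\eps_*(1+L)^{-1/5}$ in Lemma~\ref{lem:path}. On $\cE_t\cap\{\tau_\delta>t\}$,
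\[
t\le T^*_\delta+C(1+L)^{4/5}\lambda^6 .
\]
As $T^*_\delta\le CL$, this implies $e^\lambda=n_0+t\le Cn_0\lambda^6\le Cn_0e^{\lambda/2}$, and so $\lambda\le C\log n_0$. Thus on this event $t\le T^*_\delta+R$, where $R=C(1+L)^{4/5}\log^6n_0$ and we may assume $R\ge K$. Consequently
\[
\tau_\delta=\sum_{t\ge0}\mathbf 1\{\tau_\delta>t\}\le T^*_\delta+R+1+\sum_{t\ge K}\mathbf 1\{\cE_t^c\}.
\]
The last sum has expectation at most $C$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Write $z\in(0,1]$ as $\tau_1/(\tau_1+T)$ with $T\ge0$. Since $F_a$ is homogeneous in the counts, \eqref{eq:z} says that $\min_{a\neq 1}F_a(N^o+Tw,\mu)\ge L$. Hence $\tau_1/z^*=\tau_1+T^*_\delta$.

Taking $x=\mu_a$ in any one constraint gives $L\le C(\tau_1+T^*_\delta)$, so $n_0\le C\tau_1/z^*$. On every sample path, the right-hand side in Theorem~\ref{thm:main} is therefore at most
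\[
Cn_0^{9/10}\le C(\tau_1/z^*)^{9/10}\le\kappa\,\tau_1/z^*+C_\kappa .
\]
Take expectations and add $\tau_1+\E[T^*_\delta]=\E[\tau_1/z^*]$.
\end{proof}

\section{Properties of the tracking rule}\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We have $N_b(K)=W_b(K)=1$. In a round $s>K$, the weights $W_b(s)$ sum to $s$ and the counts $N_b(s-1)$ sum to $s-1$. So the arm pulled satisfies $N_b(s-1)<W_b(s)$. By induction, $N_b(t)\le W_b(t)+1$ for all arms. Summing this over the other $K-1$ arms gives
\[
W_b(t)\le N_b(t)+K-1\le KN_b(t).
\]

By time $t$, at least $\lfloor\sqrt{t/K}\rfloor$ exploration blocks are complete, and at most $\sqrt{t/K}+1$ have begun. Each complete block adds $1$ to $W_b$. This gives $N_b(t)\ge c\sqrt t$ and the bound on the number of exploration rounds.

Finally, let $s$ be a planned round between blocks $q$ and $q+1$. Then $q\ge1$ and $q^2K\le\sigma(s)<s\le(q+1)^2K$. Hence $s\le4\sigma(s)$ and $s-\sigma(s)\le3qK\le3KW_b(\sigma(s))$. It follows that
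\[
W_b(s)\le W_b(\sigma(s))+s-\sigma(s)\le(1+3K)KN_b(\sigma(s)).\qedhere
\]
\end{proof}

\end{document}
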